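\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tcB}{\widetilde{\mathcal{B}}}
\newcommand{\Pd}{\mathcal{P}_2(\R^d)}
\newcommand{\tsigma}{\widetilde{\sigma}}
\newcommand{\tLambda}{\widetilde{\Lambda}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bary}{Bar}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
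\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Greedy barycentric approximation\\ in multi-dimensional Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For probability measures on the line, Dusson, Marcati and Penka showed that the
greedy algorithm with signed Wasserstein barycenters inherits the decay rate of
the barycentric $N$-width. They left higher dimensions open. We prove that no
such result holds in any dimension $d\ge2$. There is a compact set of classical
barycenters of three smooth densities, whose widths therefore vanish for
$N\ge2$, on which signed barycenters of $N$ snapshots converge as slowly as
prescribed, however the snapshots and the weights are chosen. We then show that,
for regular parametric families, the greedy error is controlled in every
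dimension by a different width, that of the optimal displacement fields. With
$m$ parameters and smoothness $\alpha$ the error is $O(N^{-\alpha/m})$. For
transport equations with smooth parametric velocity fields and a moving jump,
the greedy algorithm thus converges faster than any power of $N$, and at a
stretched exponential rate if the data are analytic.
\end{abstract}

\maketitle

\section{Introduction}
A reduced-order model approximates the compact set $\cT$ of solutions of a
parametrized equation from a few of its elements, called snapshots. These are
usually selected by a greedy algorithm, which adds at each step a solution that
is badly approximated by the previous ones. For linear approximation in a
Hilbert space this procedure is justified by a comparison theorem: algebraic or
exponential decay of the Kolmogorov $N$-width of $\cT$ passes to the greedy
error~\cite{BCDDPW,DPW}.

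For transport problems the Kolmogorov width itself decays slowly. An advected
jump already limits it to the order $N^{-1/2}$ in $L^2$~\cite{OR}. Ehrlacher,
Lombardi, Mula and Vialard~\cite{ELMV} therefore proposed to regard the
solutions as elements of the space $\Pd$ of probability measures with finite
second moment, with the 2-Wasserstein distance
\[
 W(\mu,\nu)\coloneqq\Bigl(\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi(x,y)\Bigr)^{1/2},
\]
where $\Pi(\mu,\nu)$ is the set of couplings. Linear combinations are then
replaced by barycenters, that is, minimizers of
$\nu\mapsto\sum_i\lambda_iW(\nu,\mu_i)^2$ with $\sum_i\lambda_i=1$. See
\cite{Battisti,DFM,Dalery} for later developments. Barycenters are called
classical if the weights are nonnegative, and signed if their signs are
arbitrary.

The comparison theorem for this method was recently found by Dusson, Marcati and
Penka~\cite{DMP} in dimension $d=1$. Let $d_N$ be the smallest error with which
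the classical barycenters of $N+1$ measures approximate $\cT$, and let
$\tsigma_N$ be the error of the greedy algorithm with signed barycenters. They
prove
\begin{equation}\label{eq:transfer}
 \sup_{N\in\N}N^\alpha d_N<\infty\implies\sup_{N\in\N}N^\beta\tsigma_N<\infty
\end{equation}
with $\beta=\alpha$, together with an exponential analogue. They also show that
the statement fails if the greedy algorithm uses classical barycenters or if the
width uses signed ones. Their proof goes through quantile functions, and they
leave the case $d>1$ open.

In higher dimension signed barycenters exist~\cite{TVS} but can be non-unique,
even for absolutely continuous data~\cite{GNT26}. Dual formulations and
optimality conditions are given in \cite{JZ,GNT26}, and error bounds for a
different transport-based reduced model in~\cite{Yu}. To our knowledge, no rate
has been proved for the barycentric greedy algorithm when $d\ge2$, beyond what
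follows from covering $\cT$ by balls.

\subsection{A motivating example}
The following informal picture shows what changes in the plane. Let $p_0$
consist of two particles at $(\pm2,0)$, and let $p_1=p_2$ consist of two
particles at $(0,2)$ and $(0,0)$. The two supports are orthogonal, so every
matching between them is optimal. If $p_0$ has weight $1/2$, both
\begin{equation}\label{eq:AB}
 A\coloneqq\delta_{(1,0)}+\delta_{(-1,1)}\qquad\text{and}\qquad
 B\coloneqq\delta_{(-1,0)}+\delta_{(1,1)}
\end{equation}
are barycenters, and an arbitrarily small perturbation decides between them.
Instabilities of this type are well known, see~\cite{CDM}. Our observation is
that the decision can be programmed. By adding particles near the origin, at
almost no cost in second moment, one can make the barycenter alternate between
$A$ and $B$ in any prescribed pattern as the weights run through $M$ given
values. We call such a triple a \emph{switch}.

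Now superpose $2^M$ switches at very different scales, one for each pattern.
This produces $M$ barycenters of the same three measures. Single out one of
them. The switches then come in pairs on which the other $M-1$ barycenters show
the same state, while the chosen one shows $A$ on one switch and $B$ on the
other. A signed barycenter of those $M-1$ measures cannot tell the two switches
apart, so it must be wrong on one of them. The error is thus bounded below
independently of $M$.

\subsection{Main contributions}
We answer the question of \cite{DMP} in the negative, and we give a replacement
for \eqref{eq:transfer}. We show
\begin{enumerate}[(i)]
\item that for $d\ge2$ the implication \eqref{eq:transfer} is false for all
 $\alpha,\beta>0$. In fact $d_2=0$ is compatible with $\tsigma_N\ge\eps_N$ for
 any given sequence $\eps_N\to0$, and the lower bound holds for every selection
 of snapshots (Theorem~\ref{thm:lower});
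\item that for regular families with $m$ parameters, in every dimension, the
 greedy error is bounded in terms of a \emph{tangent width} $\tau_n$, and that
 smoothness of order $\alpha$ gives $\tsigma_N\le CN^{-\alpha/m}$
 (Theorem~\ref{thm:upper}). This exponent is optimal when $\alpha\ge m+1$
 (Proposition~\ref{prop:sharp});
\item that for a smooth positive density on a smooth domain, transported by a
 smooth parametric flow, $\tsigma_N$ decays faster than any power of $N$. For
 analytic data, $\tsigma_N\le C\exp(-cN^{1/(m^2+m+1)})$
 (Theorem~\ref{thm:transport}).
\end{enumerate}
No uniqueness of signed barycenters is assumed. The lower bounds hold for the
most favourable global minimizer, and the upper bounds for the least favourable
one.

\subsection{Structure of the paper and notation}
Section~\ref{sec:2} contains the tools on barycenters. The widths and the greedy
scheme are defined in Section~\ref{sec:3}, and the main results are proved in
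Section~\ref{sec:4}. The proofs of two lemmas are deferred to the appendices.

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. In expressions that depend
only on laws, random vectors and measures are used interchangeably. The distance
$W$ between two finite measures of different masses is computed after placing
the missing mass at the origin. Likewise, a measure of mass less than one is
identified with a probability measure by adding mass at the origin.

\section{Signed barycenters}\label{sec:2}
Let $\tLambda_N\coloneqq\{\blambda\in\R^{N+1}:\sum_i\lambda_i=1\}$, and let
$\Lambda_N$ be its subset of nonnegative vectors.

\begin{definition}[Signed barycenter]
For $\mu_0,\dots,\mu_N\in\Pd$ and $\blambda\in\tLambda_N$, we denote by
$\Bary^{\blambda}(\mu_0,\dots,\mu_N)$ the set of minimizers of
$\nu\mapsto\sum_i\lambda_iW(\nu,\mu_i)^2$ over $\Pd$. The unions of these sets
over $\Lambda_N$ and over $\tLambda_N$ are denoted by $\cB(\mu_0,\dots,\mu_N)$
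and $\tcB(\mu_0,\dots,\mu_N)$.
\end{definition}

Minimizers exist by \cite[Th.~1.1]{TVS}. For positive weights, call a finite
measure on $(\R^d)^{N+1}$ an \emph{optimal plan} if it maximizes the integral of
$\sum_{i<j}\lambda_i\lambda_j\,x_i\cdot x_j$ among measures with the same
marginals. Its \emph{image} is its push-forward by $\sum_i\lambda_ix_i$.

\begin{theorem}[Agueh and Carlier \cite{AC}]\label{thm:AC}
For positive weights, an optimal plan with marginals $\mu_0,\dots,\mu_N\in\Pd$
exists, and its image is a barycenter. If one of the $\mu_i$ is absolutely
continuous, the barycenter is unique.
\end{theorem}

We also use two standard properties. A nonnegative measure dominated by an
optimal plan is an optimal plan. A limit of optimal plans is optimal, provided
the weights converge and the marginals converge weakly together with their
second moments.

For square integrable random vectors, let $[X,Y]$ be the maximum of
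$\int x\cdot y\,d\pi$ over the couplings of their laws. Thus
$W(X,Y)^2=\|X\|_2^2+\|Y\|_2^2-2[X,Y]$. The first lemma will separate different
scales in the proof of the lower bound.

\begin{lemma}\label{lem:cov}
\begin{enumerate}[(a)]
\item For $1/p+1/q=1$ we have $|[X,Y]-[X',Y]|\le\|X-X'\|_p\|Y\|_q$. In
 particular $|[X,Y]-[X',Y]|\le W(X,X')\|Y\|_2$.
\item Suppose that $Y'$ and $Y''$ are never simultaneously nonzero, that
 $\mathbb P(Y'\ne0)\le v$, and that $|Y''|\le b$. Then
 \[
  \bigl|[X,Y'+Y'']-[X,Y']-[X,Y'']\bigr|\le b\sqrt{2v}\,\|X\|_2 .
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), glue the law of $(X,X')$ to an optimal coupling of $X$ and $Y$, apply
H\"older's inequality, and exchange the roles of $X$ and $X'$.

For (b), clearly $[X,Y'+Y'']\le[X,Y']+[X,Y'']$. Conversely, realize $X$ on an
atomless probability space together with optimally coupled copies $Y_1$ of $Y'$
and $Y_2$ of $Y''$. Let $F=\{Y_1\ne0,\ Y_2\ne0\}$. Since
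$\mathbb P(Y_1\ne0)+\mathbb P(Y_2\ne0)\le1$, there is an event
$F'\subset\{Y_1=Y_2=0\}$ with $\mathbb P(F')=\mathbb P(F)\le v$. Move the values
of $Y_2$ from $F$ to $F'$. This gives a copy $Y_3$ of $Y''$ that vanishes where
$Y_1\neq0$, with $\|Y_3-Y_2\|_2\le b\sqrt{2v}$. As $Y_1+Y_3$ is a copy of
$Y'+Y''$, the claim follows.
\end{proof}

The second lemma replaces the nonexpansive projection available in dimension
one. It is related to the variance inequalities for classical barycenters with
bi-Lipschitz optimal maps~\cite{ALP,LPRS}, and to the sufficient condition for
optimality in~\cite{JZ}.

\begin{lemma}\label{lem:stab}
Let $\mu\in\Pd$ and $\mu_i=(\id+\nabla\psi_i)_\#\mu$, where
$\Lip(\nabla\psi_i)\le\kappa_i\le1$ on $\R^d$. If $\blambda\in\tLambda_N$
satisfies $K\coloneqq\sum_i|\lambda_i|\kappa_i\le1/4$, then every
$\nu\in\Bary^{\blambda}(\mu_0,\dots,\mu_N)$ satisfies
\[
 W(\nu,\mu)\le4\,\Bigl\|\sum_i\lambda_i\nabla\psi_i\Bigr\|_{L^2(\mu)} .
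\]
\end{lemma}

\begin{proof}
Put $w=W(\nu,\mu)$. Every coupling of $\mu_i$ and $\nu$ has the form
$(X+\nabla\psi_i(X),Y)$ with $(X,Y)$ a coupling of $\mu$ and $\nu$. Expand
$|Y-X-\nabla\psi_i(X)|^2$ and use
\begin{equation}\label{eq:taylor}
 |\psi_i(Y)-\psi_i(X)-\nabla\psi_i(X)\cdot(Y-X)|\le\tfrac{\kappa_i}2|Y-X|^2 .
\end{equation}
Minimizing over the couplings gives
\[
 \Bigl|W(\nu,\mu_i)^2-\|\nabla\psi_i\|_{L^2(\mu)}^2+2\int\psi_i\,d(\nu-\mu)-w^2\Bigr|
 \le\kappa_iw^2 .
\]
This holds for every $\nu\in\Pd$, and the choice $\nu=\mu$ shows that
$W(\mu,\mu_i)=\|\nabla\psi_i\|_{L^2(\mu)}$. Let $\psi=\sum_i\lambda_i\psi_i$.
By minimality of $\nu$, and then by \eqref{eq:taylor} along an optimal coupling,
\[
 0\ge(1-K)w^2-2\int\psi\,d(\nu-\mu)\ge(1-2K)w^2-2w\|\nabla\psi\|_{L^2(\mu)}.\qedhere
\]
\end{proof}

\section{\texorpdfstring{$N$}{N}-widths and greedy schemes}\label{sec:3}

\subsection{Barycentric \texorpdfstring{$N$}{N}-width}
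We use the width of \cite{ELMV,DMP}, with absolutely continuous generators so
that the barycenters are unique. This restriction can only increase the width.
Theorem~\ref{thm:lower} therefore also holds without it, whatever convention is
adopted for non-unique barycenters.

\begin{definition}[Barycentric width]
For $\cT\subset\Pd$ compact and $N\in\N_0$, let
\[
 d_N(\cT)\coloneqq\inf_{p_0,\dots,p_N}\ \sup_{\nu\in\cT}\
 \dist\bigl(\nu,\cB(p_0,\dots,p_N)\bigr),
\]
where $p_0,\dots,p_N\in\Pd$ are absolutely continuous.
\end{definition}

\subsection{Tangent width}
The positive results concern families in which the optimal maps between
neighbouring elements are close to the identity in the Lipschitz seminorm.

\begin{definition}[Regular family]\label{def:regular}
Let $\Theta\subset[0,1]^m$ be compact, let $\theta\mapsto\mu_\theta\in\Pd$ be
continuous, and let $L,h_0>0$ with $Lh_0\le1$. The family
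$\cT=\{\mu_\theta:\theta\in\Theta\}$ is regular if, whenever
$|\theta'-\theta|\le h_0$, there is a gradient field $u_\theta(\theta')$ on
$\R^d$ such that
\[
 \mu_{\theta'}=(\id+u_\theta(\theta'))_\#\mu_\theta,\qquad
 \Lip(u_\theta(\theta'))\le L|\theta'-\theta|,\qquad u_\theta(\theta)=0 .
\]
It has smoothness $\alpha\ge1$ if, in addition, for every $\theta$ there is a
polynomial $P_\theta:\R^m\to L^2(\mu_\theta;\R^d)$ of degree less than $\alpha$
with
\[
 \|u_\theta(\theta')-P_\theta(\theta')\|_{L^2(\mu_\theta)}\le L|\theta'-\theta|^\alpha
 \qquad\text{for }\theta'\in\Theta,\ |\theta'-\theta|\le h_0 .
\]
\end{definition}

As seen in the proof of Lemma~\ref{lem:stab},
$\|u_\theta(\theta')\|_{L^2(\mu_\theta)}=W(\mu_\theta,\mu_{\theta'})\le\diam\cT$.

\begin{definition}[Tangent width]
For a regular family, $n\in\N$, and $Q\subset\Theta$ with $\diam Q\le h_0$, let
\[
 \tau_n(Q)\coloneqq\inf_{e_1,\dots,e_n:Q\to\R}\ \sup_{\theta\in Q}\
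 \inf_{z_1,\dots,z_n\in L^2(\mu_\theta;\R^d)}\ \sup_{\theta'\in Q}\
 \Bigl\|u_\theta(\theta')-\sum_{j=1}^ne_j(\theta')z_j\Bigr\|_{L^2(\mu_\theta)} .
\]
For $h\le h_0$, let $\tau_n(h)\coloneqq\sup\{\tau_n(Q):\diam Q\le h\}$.
\end{definition}

\begin{remark}
If $d=1$, then $\tau_{n+1}(h)\le d_n(\cT)$. Indeed, composition with the
quantile function $q_\theta$ of $\mu_\theta$ embeds $L^2(\mu_\theta)$
isometrically in $L^2(0,1)$, and it sends $u_\theta(\theta')$ to
$q_{\theta'}-q_\theta$. Given generators with quantile functions
$f_0,\dots,f_n$, take for $e_j$ the barycentric weights and for $z_j$ the
projection of $f_j-q_\theta$ onto the range of the embedding.
\end{remark}

\subsection{Greedy schemes}
Given snapshots $\nu_0,\dots,\nu_N$, the best and the worst choice of minimizer
lead to the errors
\[
 E_N^-(\nu)\coloneqq\dist\bigl(\nu,\tcB(\nu_0,\dots,\nu_N)\bigr),\qquad
 E_N^+(\nu)\coloneqq\inf_{\blambda\in\tLambda_N}\
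 \sup_{\nu'\in\Bary^{\blambda}(\nu_0,\dots,\nu_N)}W(\nu,\nu').
\]
We have $E_N^-\le E_N^+$, with equality if $d=1$, and both are nonincreasing in
$N$.

\begin{definition}[Greedy sequence]
Let $E_N$ stand either for $E_N^-$ or for $E_N^+$, and fix $\gamma\in(0,1]$. A
sequence $(\nu_N)_{N\in\N_0}\subset\cT$ is a weak greedy sequence if
\[
 E_N(\nu_{N+1})\ge\gamma\,\tsigma_N\quad\text{for all }N\in\N_0,
 \qquad\text{where}\quad\tsigma_N\coloneqq\sup_{\nu\in\cT}E_N(\nu).
\]
\end{definition}

With either choice,
\begin{equation}\label{eq:greedy}
 \sup_{\nu\in\cT}E_N^-(\nu)\le\tsigma_N\le\gamma^{-1}\min_{1\le k\le N}E_{k-1}^+(\nu_k).
\end{equation}

\section{Comparison of rates of convergence}\label{sec:4}
We first show that $d_N$ gives no rate for $\tsigma_N$. We then bound
$\tsigma_N$ by the tangent width and apply the result to transport equations.

\subsection{Comparison of \texorpdfstring{$d_N$ and $\tsigma_N$}{the barycentric width and the greedy error}}

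\begin{theorem}[Arbitrarily slow convergence]\label{thm:lower}
Let $d\ge2$, and let $(\eps_N)_{N\in\N_0}$ be a positive sequence tending to
zero. There exist $p_0,p_1,p_2\in\Pd$ with $C^\infty$ densities and a compact
set $\cT\subset\cB(p_0,p_1,p_2)$ such that, for all $N\in\N_0$ and all
$\nu_0,\dots,\nu_N\in\cT$,
\[
 \sup_{\nu\in\cT}\ \dist\bigl(\nu,\tcB(\nu_0,\dots,\nu_N)\bigr)\ge\eps_N .
\]
In particular, $d_N(\cT)=0$ for $N\ge2$, whereas every weak greedy sequence
satisfies $\tsigma_N\ge\eps_N$ for all $N$.
\end{theorem}

Three is the smallest possible number of generators. The barycenters of two
absolutely continuous measures form a geodesic, and any two distinct points of a
geodesic reproduce all of it by interpolation and metric
extrapolation~\cite{GNT24}.

\subsubsection{Construction of the set}
Identify $\R^2$ with the plane of the first two coordinates. Recall $A$ and $B$
from \eqref{eq:AB}, and let $H\coloneqq\delta_{(1,1/2)}+\delta_{(-1,1/2)}$. Both
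$A$ and $B$ have second moment $3$. However much mass is added at the origin,
$[A,B]=2$, because each particle of $A$ has inner product at most $1$ with each
particle of $B$, and the vertical matching attains this. Consequently
\begin{equation}\label{eq:ABH}
 W(A,B)^2=2,\qquad W(H,A)^2=W(H,B)^2=\tfrac12 .
\end{equation}
We only use the weights
\[
 \blambda(s)\coloneqq\Bigl(\frac12,\frac{1-s}4,\frac{1+s}4\Bigr),\qquad s\in[0,\tfrac12].
\]
The next lemma, proved in Appendix~\ref{app:switch}, provides switches that
tolerate the presence of other scales.

\begin{lemma}[Switch]\label{lem:switch}
Let $S\subset[0,\frac12]$ be finite with $\#S\ge3$, let $J\subset S$ and
$\eta\in(0,1)$, and put $n=\#S+1$. There exist $\delta\in(0,1)$ and measures
$\zeta_0,\zeta_1,\zeta_2$ of mass $n$, with $C_c^\infty$ densities and second
moments at most $9$, having the following property.

Let $j\in S$ and $s\in[0,\frac12]$ with $|s-j|\le\delta$. Let $\pi$ be an
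optimal plan for $\blambda(s)$ of mass at most $3n$. Suppose that its $i$th
marginal is the sum of a measure $\zeta_i'\le\zeta_i$ of mass at least
$n-\delta$ and of a measure supported in $\{|x|\le\delta\}$. Then the image of
$\pi$ is within distance $\eta$ of $B$ if $j\in J$, and of $A$ if $j\notin J$.
\end{lemma}

As in the counterexamples of \cite{DMP}, we place smaller and smaller masses
farther and farther away. Fix integers $2\le M_1\le M_2\le\cdots$, and set
\[
 a_k\coloneqq2^{-k-M_k/2},\qquad L_k\coloneqq\frac{M_k}{a_k},\qquad
 \eta_k\coloneqq\frac{\vartheta\,2^{-k}a_k^2}{1+L_1+\dots+L_k},
\]
where $\vartheta\in(0,1)$ is a small absolute constant to be chosen. The
sequence $(\eta_k)$ decreases, and
\begin{equation}\label{eq:budget}
 \eta_k(1+L_1+\dots+L_k)+\sum_{l>k}\eta_lL_l\le\vartheta a_k^2 .
\end{equation}

Level $k$ consists of a set $I_k\subset(0,2^{-k}]$ with $M_k$ elements, disjoint
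from the earlier ones, and of $2^{M_k}$ switches, one for each subset of $I_k$.
We number the switches $g=1,2,\dots$ level by level, and write $k(g)$ and $J_g$
for the level and the subset of $g$.

For a switch $g$ of level $k$, apply Lemma~\ref{lem:switch} with
$S=\{0\}\cup I_1\cup\dots\cup I_k$, $J=J_g$ and $\eta=\eta_k$. Call the
resulting numbers $n_g$ and $\delta_g$. Given $w_g>0$, multiply all masses by
$w_g$ and all positions by $a_kw_g^{-1/2}$, which multiplies Wasserstein
distances by $a_k$. The measures $\zeta_i,A,B,H$ become
$\zeta_{i,g},A_g,B_g,H_g$. Choose $b_g\ge b_{g-1}$ so that these are supported
in $\{|x|\le b_g\}$, starting from $b_0=1$. Let $\rho_0$ be a $C_c^\infty$
probability density in the unit ball, and define
\[
 p_i^g\coloneqq\Bigl(1-\sum_{f\le g}n_fw_f\Bigr)\rho_0+\sum_{f\le g}\zeta_{i,f},
 \qquad p_i\coloneqq p_i^\infty,\qquad v_g\coloneqq3\sum_{f>g}n_fw_f .
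\]

We choose positive numbers $t_0,w_1,t_1,w_2,\dots$, in this order, so that
\begin{gather}
 b_{g-1}\sqrt{t_{g-1}}\le\eta_{k(g)},\qquad v_{g-1}\le\eta_{k(g)}^2t_{g-1},
 \qquad t_g<w_g,\label{eq:scales}\\
 b_{g-1}\sqrt{w_g}\le a_{k(g)}\delta_g,\qquad v_g\le\delta_gw_g .\label{eq:robust}
\end{gather}
We also require $n_{g+1}w_{g+1}\le n_gw_g/2$. Then $v_g\le6n_{g+1}w_{g+1}$, so
each condition only asks that one number be small in terms of earlier ones.
Finally we take $w_g$ so small that the densities of the $\zeta_{i,g}$ have
$C^g$ norm at most $2^{-g}$.

The set $I_k$ is chosen just before the first switch $g$ of level $k$. We take
$\max I_k\le\delta_f$ for all $f<g$. We also take $\max I_k$ and $v_{g-1}$ so
small that the following holds.
\begin{enumerate}
\item[($*$)] If $s\in I_k\cup\{0\}$, every optimal plan for $\blambda(s)$ of
 mass at least $1-v_{g-1}$, with marginals dominated by the $p_i^{g-1}$, has its
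 image within distance $\eta_k/2$ of the barycenter of the $p_i^{g-1}$ with
 weights $\blambda(0)$.
\end{enumerate}
This is possible because that barycenter is unique and limits of optimal plans
are optimal.

The $p_i$ are probability measures with $C^\infty$ densities. Their second
moments are at most $1+9\sum_k2^{M_k}a_k^2=4$. Let $\mu_s$ be their barycenter
with weights $\blambda(s)$, and put
\[
 S_\infty\coloneqq\{0\}\cup\bigcup_kI_k,\qquad \cT\coloneqq\{\mu_s:s\in S_\infty\}.
\]
By uniqueness, $s\mapsto\mu_s$ is continuous. Hence $\cT$ is compact.

\subsubsection{Proof of Theorem~\ref{thm:lower}}
In this proof, $C$ and the constants in $O(\cdot)$ are absolute and independent
of $\vartheta$. Let $G_{g,s}\coloneqq B_g$ if $s\in J_g$, and
$G_{g,s}\coloneqq A_g$ otherwise.

For $s\in S_\infty$, let $(X_0,X_1,X_2)$ follow an optimal plan for
$\blambda(s)$ with marginals $p_i$. Then
$Y_s\coloneqq\sum_i\lambda_i(s)X_i$ has law $\mu_s$. Label each $X_i$ by the
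summand of $p_i$ from which it is drawn, with label $0$ for $\rho_0$, and let
$\ell$ be the largest of the three labels. Write
$Y_s^{<g}=Y_s\one_{\{\ell<g\}}$, and similarly for the other relations. Then
\begin{equation}\label{eq:Ybounds}
 \|Y_s\|_2\le2,\qquad|Y_s^{\le g}|\le b_g,\qquad\mathbb P(\ell>g)\le v_g .
\end{equation}
The restriction of the plan to $\{\ell=g\}$ is optimal and has mass at most
$3n_gw_g$. Its $i$th marginal consists of $\zeta_{i,g}$, less a mass at most
$v_g$, and of a part supported in $\{|x|\le b_{g-1}\}$. By \eqref{eq:robust},
Lemma~\ref{lem:switch} applies after undoing the scaling. We use it with $j=0$
if $s$ belongs to a level after $k(g)$, and with $j=s$ otherwise. This gives
\begin{equation}\label{eq:state}
 W(Y_s^{=g},G_{g,s})\le\eta_{k(g)}\qquad\text{for all }g\in\N,\ s\in S_\infty .
\end{equation}
If $g$ is the first switch of level $k$, then ($*$) applied to the restriction
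to $\{\ell<g\}$ gives
\begin{equation}\label{eq:frozen}
 W(Y_s^{<g},Y_0^{<g})\le\eta_k\qquad\text{for all }s\in I_k .
\end{equation}

We represent candidate barycenters by functions $X:(0,1)\to\R^d$, and we attach
to the switch $g$ the interval $F_g\coloneqq(t_g,t_{g-1})$. By
\eqref{eq:scales}, these intervals are disjoint and $(w_g,3w_g)\subset F_g$.
Call $X$ \emph{tame} if $\|X\|_2\le15$ and $|X(t)|\le15\,t^{-1/2}$. The next
lemma says that a modification of a tame function on $F_g$ is seen only by the
switch $g$. The improved error in \eqref{eq:dec2} is needed because snapshots of
later levels may carry very large weights.

\begin{lemma}\label{lem:dec}
Let $g$ be a switch of level $k$, and let $X,X'$ be tame and equal outside
$F_g$. Put $Z=X\one_{F_g}$, $Z'=X'\one_{F_g}$ and
$\cD_s=W(X',\mu_s)^2-W(X,\mu_s)^2$. Then
\begin{align}
 \cD_s&=W(Z',G_{g,s})^2-W(Z,G_{g,s})^2+O(\eta_k)&&\text{for all }s\in S_\infty,\label{eq:dec1}\\
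 \cD_s&=\cD_0+O(\eta_l)&&\text{for }s\in I_l,\ l>k.\label{eq:dec2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta(Y)=[X',Y]-[X,Y]$, so that $\cD_s=\|Z'\|_2^2-\|Z\|_2^2-2\Delta(Y_s)$.
For every switch $f$ we have $b_{f-1}\sqrt{v_{f-1}}\le\eta_{k(f)}$ by
\eqref{eq:scales}. Lemma~\ref{lem:cov}(b) and \eqref{eq:Ybounds} thus give
\[
 \Delta(Y_s)=\Delta(Y_s^{<f})+\Delta(Y_s^{\ge f})+O(\eta_{k(f)}).
\]
If $f>g$, then by Lemma~\ref{lem:cov}(a),
\[
 |\Delta(Y_s^{\ge f})|\le\|X-X'\|_\infty\|Y_s^{\ge f}\|_1
 \le30\,t_{f-1}^{-1/2}\cdot2\sqrt{v_{f-1}}=O(\eta_{k(f)}).
\]
Hence $\Delta(Y_s)=\Delta(Y_s^{<f})+O(\eta_{k(f)})$ for all $f>g$ and all
$s\in S_\infty$. Taking for $f$ the first switch of level $l$ and using
\eqref{eq:frozen} proves \eqref{eq:dec2}.

Now take $f=g+1$, and split $Y_s^{\le g}=Y_s^{<g}+Y_s^{=g}$ by
Lemma~\ref{lem:cov}(b), with an error $O(\eta_k)$. We have
\[
 |\Delta(Y_s^{<g})|\le\|X-X'\|_1\,b_{g-1}\le30\sqrt{t_{g-1}}\,b_{g-1}=O(\eta_k).
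\]
With \eqref{eq:state}, this gives $\Delta(Y_s)=\Delta(G)+O(\eta_k)$ for
$G=G_{g,s}$. Finally $\|G\|_\infty\le b_g$ and $\|G\|_1\le\sqrt{6w_g}$. Removing
first the part of $X$ on $(0,t_g)$ and then the part on $(t_{g-1},1)$, we obtain
\[
 |[X,G]-[Z,G]|\le15\sqrt{t_g}\,b_g+15\,t_{g-1}^{-1/2}\sqrt{6w_g}=O(\eta_k).
\]
The same holds for $X'$ and $Z'$, and \eqref{eq:dec1} follows.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $\vartheta$ be small enough, and let $s_*\in I_k$. Every signed barycenter
$\nu$ of finitely many measures $\mu_s$, $s\in S_\infty\setminus\{s_*\}$,
satisfies $W(\nu,\mu_{s_*})\ge2^{-k}/5$.
\end{lemma}

\begin{proof}
Let $(\lambda_s)_{s\in S_\infty}$ be the weights. Finitely many are nonzero, and
$\lambda_{s_*}=0$. We may assume $W(\nu,\mu_{s_*})\le1$, so that $\nu$ has
second moment at most $9$. Represent $\nu$ by a function $X$ that takes its
values in the shells $\{2^j\le|x|<2^{j+1}\}$, $j\in\mathbb Z$, on consecutive
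intervals, in decreasing order of $j$, and takes the value $0$ last. On the
interval of shell $j$ we have $t\le9\cdot4^{-j}$. Thus $\|X\|_2\le3$ and
$|X(t)|\le6t^{-1/2}$. Put
\begin{gather*}
 Z_g\coloneqq X\one_{F_g},\qquad\omega_g\coloneqq\sum_{s\in J_g}\lambda_s,\qquad
 \Gamma\coloneqq\max\Bigl\{1,\ \max_l\max_{s\in I_l}a_l|\lambda_s|\Bigr\}<\infty,\\
 \Psi_g(Z)\coloneqq(1-\omega_g)W(Z,A_g)^2+\omega_gW(Z,B_g)^2 .
\end{gather*}

\emph{Step 1: each $Z_g$ nearly solves a two-point problem.}
Let $g$ have level $l$. Let $Z'$ be a copy of $A_g$, $B_g$ or $H_g$ supported on
$(w_g,3w_g)$, multiplied by a factor in $[0,6/a_l]$. Then $\|Z'\|_2\le6\sqrt3$
and $|Z'(t)|\le6\sqrt6\,t^{-1/2}$, so replacing $Z_g$ by $Z'$ produces a tame
function $X'$. Since $\nu$ is a minimizer,
\[
 0\le\sum_s\lambda_s\cD_s=\cD_0+\sum_{s\ne0}\lambda_s(\cD_s-\cD_0).
\]
Apply \eqref{eq:dec1} to $s=0$ and to the levels up to $l$, and \eqref{eq:dec2}
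to the later levels. As $\sum_{s\in I_j}|\lambda_s|\le\Gamma L_j$ for all $j$,
the bound \eqref{eq:budget} yields
\begin{equation}\label{eq:almost}
 \Psi_g(Z_g)\le\Psi_g(Z')+C\vartheta\,\Gamma a_l^2 .
\end{equation}

\emph{Step 2: $\Gamma$ is bounded.}
We have $\Psi_g(Z)=W(Z,A_g)^2-2\omega_gT(Z)$ with $T(Z)=[Z,B_g]-[Z,A_g]$. By
Lemma~\ref{lem:cov}(a), $|T(Z_g)|\le3\sqrt2\,a_l\le5a_l$. Let $Z'$ be $6/a_l$
times a copy of $B_g$ if $\omega_g\ge0$, and of $A_g$ otherwise. Then
$\omega_gT(Z')=6a_l|\omega_g|$ and $W(Z',A_g)\le C$, so \eqref{eq:almost} gives
$a_l|\omega_g|\le C(1+\vartheta\Gamma)$. Every $\lambda_s$ with $s\neq0$ equals
$\omega_g$ for the switch with $J_g=\{s\}$. Hence
$\Gamma\le C(1+\vartheta\Gamma)$, and for $\vartheta$ small $\Gamma$ is bounded
by an absolute constant.

\emph{Step 3: half of the switches of level $k$ are wrong.}
Let $g$ have level $k$. Suppose that $\omega_g\ge\frac12$ and
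$W(Z_g,A_g)\le\frac14W(A_g,B_g)$. Then $W(Z_g,B_g)\ge\frac34W(A_g,B_g)$, and
\begin{align*}
 \Psi_g(Z_g)&=\tfrac12\bigl(W(Z_g,A_g)^2+W(Z_g,B_g)^2\bigr)
 +\bigl(\omega_g-\tfrac12\bigr)\bigl(W(Z_g,B_g)^2-W(Z_g,A_g)^2\bigr)\\
 &\ge\tfrac9{32}W(A_g,B_g)^2=\tfrac9{16}a_k^2 .
\end{align*}
But $\Psi_g(H_g)=\frac12a_k^2$ by \eqref{eq:ABH}, which contradicts
\eqref{eq:almost} for $\vartheta$ small. Therefore
$W(Z_g,A_g)^2\ge a_k^2/8$ if $\omega_g\ge\frac12$. By symmetry,
$W(Z_g,B_g)^2\ge a_k^2/8$ if $\omega_g\le\frac12$.

Pair the switches of level $k$ whose subsets differ only by $s_*$. The two
members of a pair have the same $\omega_g$, because $\lambda_{s_*}=0$. One has
$G_{g,s_*}=A_g$ and the other has $G_{g,s_*}=B_g$. It follows that
\[
 \sum_{k(g)=k}W(Z_g,G_{g,s_*})^2\ge2^{M_k-1}\,\frac{a_k^2}8=\frac{4^{-k}}{16}.
\]

\emph{Step 4: the errors add up.}
For the switches $g$ of level $k$, one after the other, replace $Z_g$ by a copy
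of $G_{g,s_*}$ supported on $(w_g,3w_g)$. All the functions obtained are tame,
since their squared norms are at most $9+3\cdot4^{-k}$. By \eqref{eq:dec1}, each
replacement lowers the squared distance to $\mu_{s_*}$ by
$W(Z_g,G_{g,s_*})^2+O(\eta_k)$. The final squared distance is nonnegative, so
\[
 W(\nu,\mu_{s_*})^2\ge\frac{4^{-k}}{16}-C\,2^{M_k}\eta_k
 \ge4^{-k}\Bigl(\frac1{16}-C\vartheta\Bigr)\ge\frac{4^{-k}}{25}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
After a dilation of $\R^d$ we may assume $\eps_N\le1/10$ for all $N$. Choose the
$M_k$ strictly increasing and such that $\eps_N\le2^{-k-1}/5$ whenever
$N+1\ge M_k$. Given $N$, let $k$ be the least index with $M_k>N+1$. Then
$\eps_N\le2^{-k}/5$. Any selection $\mu_{s_0},\dots,\mu_{s_N}$ omits some
parameter $s_*\in I_k$, and Lemma~\ref{lem:indep} concludes.
\end{proof}

\begin{remark}
The $M_k$ measures of level $k$ are $2^{-k}/5$-separated, and $M_k$ is
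arbitrary. Thus the covering numbers of $\cB(p_0,p_1,p_2)$ can grow arbitrarily
fast when $d\ge2$. For $d=1$ this set is isometric to a Euclidean triangle.
\end{remark}

\begin{remark}
The supports in Theorem~\ref{thm:lower} have to be unbounded, because the
measures on a fixed ball form a compact set and a covering argument then gives
some rate. The scale-invariant estimates of \cite[Th.~4.1]{DMP} fail on bounded
domains too. Stop the construction after the first level and rescale. This gives
a finite set of measures on the unit ball with $d_2=0$ and
$\tsigma_N\ge\diam\cT/40$ for $N+1<M_1$, where $M_1$ is arbitrary.
\end{remark}

\subsection{Comparison of \texorpdfstring{$\tau_n$ and $\tsigma_N$}{the tangent width and the greedy error}}
We now let $d\ge1$ be arbitrary.

\begin{theorem}[Greedy rates in every dimension]\label{thm:upper}
Let $\cT$ be a regular family with $m$ parameters, and let $\tsigma_N$ be the
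error of a weak greedy sequence. The following hold with constants $c,C>0$
depending only on $m$, $L$, $h_0$, $\diam\cT$ and, in (ii), on $\alpha$.
\begin{enumerate}[(i)]
\item If $n\in\N$, $h,\eps\in(0,c/n]$ and $\tau_n(h)\le\eps$, then
 \[
  \tsigma_N\le C\gamma^{-1}n\,\eps\qquad\text{for all }N\ge C\,n\,h^{-m}\log(1/\eps).
 \]
\item If the family has smoothness $\alpha$, then
 \[
  \tsigma_N\le C\gamma^{-1}(N+1)^{-\alpha/m}\qquad\text{for all }N\in\N_0 .
 \]
\end{enumerate}
\end{theorem}

The number $nh^{-m}$ in (i) is the size of a model that uses $n$ modes on each
parameter cell of size $h$. Taking $h=c/n$, we obtain for $N\ge2$
\begin{align}
 \tau_n(h_0)\le C_1n^{-\alpha},\ \alpha>1
 &\implies\tsigma_N\le C_2\,(N/\log N)^{-(\alpha-1)/(m+1)},\notag\\
 \tau_n(h_0)\le C_1\exp(-c_1n^\alpha),\ \alpha>0
 &\implies\tsigma_N\le C_2\exp\bigl(-c_2N^{\alpha/(m+1+\alpha)}\bigr).\label{eq:exp}
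\end{align}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
Write $\nu_k=\mu_{\theta_k}$ for $0\le k\le N$. By \eqref{eq:greedy}, it is
enough to find one snapshot that is well approximated by its predecessors. The
weights must be small enough for Lemma~\ref{lem:stab} to apply, and we have no
information on the position or the order of the points $\theta_k$. We use the
determinant doubling argument of Awerbuch and Kleinberg~\cite{AK}.

\begin{lemma}\label{lem:exchange}
Let $f_1,\dots,f_D$ be a basis of a real vector space. Let $(y_k)$ be a finite
sequence of vectors whose coordinates lie in $[-R,R]$, where $R\ge1$. With at
most $D\log_2(\sqrt DR)$ exceptions, $y_k$ is a linear combination, with
coefficients in $[-2,2]$, of $D$ vectors taken among the $f_j$ and the $y_i$,
$i<k$.
\end{lemma}

\begin{proof}
Keep a current basis, initially $(f_j)$. If $y_k$ has a coefficient of modulus
greater than $2$ in this basis, call $k$ exceptional and substitute $y_k$ for
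the corresponding basis vector. This more than doubles the modulus of the
determinant, which starts at $1$ and is at most $(\sqrt DR)^D$ by Hadamard's
inequality.
\end{proof}

We shall also use that a finite set of vectors contains a basis of its span in
which all its elements have coordinates in $[-1,1]$. By Cramer's rule, any basis
of maximal volume has this property.

\begin{lemma}\label{lem:cell}
Let $D=n+1$, let $Q\subset\Theta$ have diameter at most
$\min\{h_0,(16DL)^{-1}\}$, and let $0<\eps\le(4D)^{-1}$ with
$\tau_n(Q)\le\eps$. With at most $D\log_2(\sqrt D/\eps)$ exceptions, the indices
$k\le N$ with $\theta_k\in Q$ satisfy $k\ge1$ and $E_{k-1}^+(\nu_k)\le CD\eps$.
\end{lemma}

\begin{proof}
Choose $e_1,\dots,e_n$ that achieve an error less than $2\eps$ in the definition
of $\tau_n(Q)$. For $\theta_i\in Q$ let
$y_i=(1,e_1(\theta_i),\dots,e_n(\theta_i))$. Take a basis of maximal volume
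among these vectors, multiply it by $\eps$, and apply Lemma~\ref{lem:exchange}
with $R=1/\eps$. For a non-exceptional $k$ we get
\[
 y_k=\sum_{i<k}\lambda_iy_i+\sum_{i\le N}\lambda_i'y_i,\qquad
 \sum_i|\lambda_i|\le2D,\qquad\sum_i|\lambda_i'|\le2D\eps\le\tfrac12,
\]
where only indices with $\theta_i\in Q$ occur. The first coordinate shows that
$\sum_i\lambda_i\ge\frac12$, and in particular $k\ge1$. The other coordinates
and $u_{\theta_k}(\theta_k)=0$ give
\[
 \Bigl\|\sum_{i<k}\lambda_iu_{\theta_k}(\theta_i)\Bigr\|_{L^2(\nu_k)}
 \le2\eps\bigl(1+2D+\tfrac12\bigr)+2D\eps\diam\cT .
\]
Divide the $\lambda_i$ by their sum. Lemma~\ref{lem:stab} then applies with
$\mu=\nu_k$, since $K\le4DL\diam Q\le\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Partition $\Theta$ into at most $Ch^{-m}$ sets of diameter at most $h$, and
apply Lemma~\ref{lem:cell} to each of them. There are at most
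$Cnh^{-m}\log(1/\eps)$ exceptional indices in total. If $N$ exceeds this number,
some index is not exceptional, and \eqref{eq:greedy} concludes.

(ii) Part (i) gives the claim up to a logarithm. To remove it, we show that most
cells can borrow well-spread points from their neighbourhood.

Let $V$ be the space of real polynomials of degree less than $\alpha$ on $\R^m$,
let $n=\dim V$, and let $\mathrm{ev}_\theta\in V^*$ be the evaluation at
$\theta$. Divide a cube $U$ into $b^m$ equal subcubes, its children. By Markov's
inequality, we can fix an integer $b\ge2$ such that every finite set $\Xi\subset U$
meeting all the children satisfies $\sup_U|q|\le2\max_\Xi|q|$ for $q\in V$. By
duality, as in the norming set method of \cite{JSW}, each $\mathrm{ev}_\theta$
with $\theta\in U$ is then a combination of the $\mathrm{ev}_\xi$, $\xi\in\Xi$,
with coefficients of $\ell^1$ norm at most $2$. Hence there are
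$\xi_1,\dots,\xi_n\in\Xi$ such that
\begin{equation}\label{eq:norming}
 \text{each $\mathrm{ev}_\theta$, $\theta\in U$, has coordinates in $[-2,2]$ in
 the basis $(\mathrm{ev}_{\xi_j})$ of $V^*$.}
\end{equation}

Partition $[0,1]^m$ into cubes of side $r_0=1/\lceil\sqrt m/h_0\rceil$, and
subdivide them $\ell_0$ times. The final cubes, called cells, have side
$h=r_0b^{-\ell_0}$. We take $\ell_0$ larger than a suitable constant. A cube is
visited at time $k\le N$ if it contains $\theta_k$. In each subdivided cube,
mark one child: an unvisited child if there is one, and otherwise the child
whose first visit comes last. For a cell $Q$, let $\ell(Q)$ be the least
$\ell\ge1$ such that $Q$ lies in the marked child of its $\ell$th ancestor. Set
$\ell(Q)=\ell_0+1$ if there is no such $\ell$. Then
\begin{equation}\label{eq:count}
 \#\{Q:\ell(Q)=\ell\}\le h^{-m}(1-b^{-m})^{\ell-1}.
\end{equation}
We claim that, with at most $C\ell(Q)$ exceptions, the indices $k$ with
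$\theta_k\in Q$ satisfy
\begin{equation}\label{eq:good}
 k\ge1\quad\text{and}\quad E_{k-1}^+(\nu_k)\le Ch^\alpha .
\end{equation}

If $\ell(Q)=\ell_0+1$, this is Lemma~\ref{lem:cell}, since
$\tau_n(Q\cap\Theta)\le Ch^\alpha$ and $\log(1/h)\le C\ell_0$.

Now let $\ell=\ell(Q)\le\ell_0$, let $U$ be the $\ell$th ancestor of $Q$, and
let $k_0$ be the time of the first visit to $Q$. By the choice of the marked
child, the set $\Xi=\{\theta_i\in U:i\le k_0\}$ meets all the children of $U$.
Take $\xi_j$ as in \eqref{eq:norming}. Apply Lemma~\ref{lem:exchange} to the
functionals $\mathrm{ev}_{\theta_k}$ with $\theta_k\in Q$ and $k>k_0$, using the
basis $f_j=b^{-\ell\alpha}\mathrm{ev}_{\xi_j}$ and $R=2b^{\ell\alpha}$. Counting
$k_0$, there are at most $C\ell$ exceptions. For every other $k$ we obtain
$\mathrm{ev}_{\theta_k}=\sum_{i<k}\lambda_i\mathrm{ev}_{\theta_i}$ as a sum of
$n$ terms. Each term has either a point in $Q$ and a coefficient of modulus at
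most $2$, or a point in $U$ and a coefficient of modulus at most
$2b^{-\ell\alpha}$. Since $U$ has side $b^\ell h$,
\[
 \sum_i\lambda_i=1,\qquad\sum_i|\lambda_i||\theta_i-\theta_k|\le Ch,\qquad
 \sum_i|\lambda_i||\theta_i-\theta_k|^\alpha\le Ch^\alpha .
\]
Moreover $\sum_i\lambda_iP_{\theta_k}(\theta_i)=P_{\theta_k}(\theta_k)=0$, so
$\|\sum_i\lambda_iu_{\theta_k}(\theta_i)\|_{L^2(\nu_k)}\le Ch^\alpha$.
Lemma~\ref{lem:stab} applies with $K\le CLh\le\frac14$ and gives
\eqref{eq:good}.

By \eqref{eq:count}, the total number of exceptions is at most
\[
 Ch^{-m}\sum_{\ell\ge1}\ell\,(1-b^{-m})^{\ell-1}\eqqcolon C'h^{-m}.
\]
For $N$ large, choose the largest $\ell_0$ with $C'h^{-m}\le N$. Some index then
satisfies \eqref{eq:good}, and \eqref{eq:greedy} gives the result. For bounded
$N$, use $\tsigma_N\le\diam\cT$.
\end{proof}

\subsubsection{Sharpness of the convergence rate}
The following example is a regular variant of the step functions used
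in~\cite{DMP}.

\begin{proposition}\label{prop:sharp}
Let $d\ge1$, $\alpha\ge m+1$ and $\beta>\alpha/m$. There are $c>0$ and a regular
family with $m$ parameters and smoothness $\alpha$ for which every selection of
snapshots satisfies $\sup_\cT E_N^-\ge c(N+1)^{-\beta}$.
\end{proposition}

\begin{proof}
Let $r_j=c_0j^{-\beta/\alpha}$ for $j\in\N$. Since $\sum_jr_j^m<\infty$, for
$c_0$ small there are disjoint open balls of radii $r_j$ in $[0,1]^m$. Let
$\theta^j$ be their centers and $\Theta$ the closure of the set of centers. On
the first coordinate axis, let $x_j=2^j/(j+1)$ and
$\mu=\sum_j3\cdot4^{-j}\delta_{x_j}$. The distance from $x_j$ to its neighbours
is of order $2^j/j$. Define $\mu_{\theta^j}$ by moving the atom $x_j$ along the
axis by $2^jr_j^\alpha$, and let $\mu_\theta=\mu$ for the other
$\theta\in\Theta$.

We have $jr_j^\alpha\le c_0^{\alpha-1}r_j$, because
$\beta(\alpha-1)/\alpha\ge1$. The piecewise linear interpolation of the $j$th
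displacement, as a function of the first coordinate, therefore has Lipschitz
constant $O(r_j)$. Its norm in $L^2(\mu)$ is $\sqrt3\,r_j^\alpha$. All other
points of $\Theta$ are at distance at least $r_j$ from $\theta^j$. Hence the
family is regular and has smoothness $\alpha$, with $P_\theta=0$.

A selection of $N+1$ snapshots omits $\mu_{\theta^j}$ for some $j\le N+2$. Its
signed barycenters lie on the axis, since projecting onto the axis lowers all
squared distances to the snapshots by the same amount. By \cite[Th.~1.3]{TVS},
the quantile function of such a barycenter is the projection onto the
nondecreasing functions of a step function with value $x_j$ on the $j$th step.
This projection is constant on each step, as averaging over the steps preserves
monotonicity and does not increase the distance. Its $j$th value either equals
$x_j$ or coincides with a neighbouring value, since otherwise it could be moved
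towards $x_j$. The distance to $\mu_{\theta^j}$ is at least $\sqrt3\,r_j^\alpha$
in the first case and at least $c/j$ in the second. Both are at least
$cj^{-\beta}$, after decreasing $c$.
\end{proof}

\subsection{Transport equations}
Let $\Omega\subset\R^d$ be a bounded connected open set with $C^\infty$
boundary. Let $\rho$ be a positive $C^\infty$ function near $\overline\Omega$
with $\int_\Omega\rho=1$. For $\theta$ in a neighbourhood of $[0,1]^m$, let
$\Phi_\theta$ be a diffeomorphism of $\R^d$, with
$(\theta,x)\mapsto\Phi_\theta(x)$ of class $C^\infty$. We consider
\begin{equation}\label{eq:family}
 \mu_\theta\coloneqq(\Phi_\theta)_\#(\rho\one_\Omega\,dx),\qquad\theta\in[0,1]^m .
\end{equation}
The main example is the solution of
\[
 \partial_t\mu+\dv_x\bigl(v(t,x,y)\,\mu\bigr)=0,\qquad\mu|_{t=0}=\rho\one_\Omega,
\]
where $\theta=(t,y)$, the field $v$ is smooth with at most linear growth in $x$,
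and $\Phi_\theta$ is its flow. The solution jumps across a moving boundary. The
domain need not be convex, and $v$ need not be a gradient.

\begin{theorem}[Rates for transport]\label{thm:transport}
Every weak greedy sequence for the family \eqref{eq:family} satisfies
$\sup_NN^\beta\tsigma_N<\infty$ for all $\beta>0$. If $\partial\Omega$, $\rho$
and $\Phi$ are real analytic, there are $c,C>0$ such that
\[
 \tsigma_N\le C\exp\bigl(-cN^{1/(m^2+m+1)}\bigr)\qquad\text{for all }N\in\N_0 .
\]
\end{theorem}

The theorem follows from Theorem~\ref{thm:upper}(ii), from \eqref{eq:exp} with
$\alpha=1/m$, and from the next lemma, which is proved in
Appendix~\ref{app:MA}.

\begin{lemma}\label{lem:MA}
The family \eqref{eq:family} is regular and has smoothness $\alpha$ for every
$\alpha\ge1$, with constants depending on $\alpha$. In the analytic case,
$\tau_n(h_0)\le C\exp(-cn^{1/m})$ for $h_0$ small enough.
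\end{lemma}

\section{Conclusion}
The comparison between the barycentric width and the greedy error established
in~\cite{DMP} holds in $\Pd$ exactly when $d=1$. In higher dimension, optimal
matchings can change with the weights in an arbitrarily complicated way, so that
the barycenters of three measures need not form a low-dimensional set. For
regular families the greedy algorithm nevertheless converges rapidly. Its error
is bounded by the width of the optimal displacement fields, with exponents that
depend on the number of parameters and not on $d$.

Some quantitative questions remain. We do not know the best rate that $d_2=0$
implies on a bounded domain, and we do not claim that the exponent in
\eqref{eq:exp} is optimal. Densities with jumps inside their support are not
covered by Lemma~\ref{lem:MA}, and the cost of computing the barycenters is not
addressed here.

\appendix

\section{Construction of a switch}\label{app:switch}

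\begin{proof}[Proof of Lemma~\ref{lem:switch}]
We first build a discrete switch. For $j\in S$, let $\varsigma_j=-1$ if $j\in J$
and $\varsigma_j=1$ otherwise, and consider the affine function
\[
 \varphi_j(s)\coloneqq\varsigma_j\,(1+2js-j^2)=\varsigma_j\bigl(1+s^2-(s-j)^2\bigr).
\]
For $s\in[0,\frac12]$ we have $\varsigma_j\varphi_j(s)\in[\frac34,\frac54]$.
Choose distinct numbers $y_j>0$, all smaller than
$\min_{i\ne i'\in S}(i-i')^2\le\frac14$, with $\sum_jy_j^2\le\eta^2/4$. Add two
indices $*$ and $\circ$, with $\varphi_*=\varphi_\circ=0$, $y_*=2$ and
$y_\circ=0$. For a small $\epsilon>0$, let
\begin{gather*}
 \xi_0\coloneqq\delta_{(2,2\epsilon)}+\delta_{(-2,2\epsilon)}+(n-2)\delta_0,\\
 \xi_1\coloneqq\sum_{j\in S\cup\{*\}}\delta_{(\epsilon\varphi_j(-1),\,y_j)},\qquad
 \xi_2\coloneqq\sum_{j\in S\cup\{*\}}\delta_{(\epsilon\varphi_j(1),\,y_j)} .
\end{gather*}
Let $s\in S$ and $r\ge0$. Consider an optimal plan for $\blambda(s)$ with
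marginals $\xi_i+r\delta_0$. The origin carries the index $\circ$ in the last
two marginals. The function to be maximized is
\[
 \tfrac14\,x_0\cdot q+\tfrac{1-s^2}{16}\,x_1\cdot x_2,\qquad
 q\coloneqq\tfrac{1-s}2x_1+\tfrac{1+s}2x_2,
\]
and the image is the push-forward by $\frac12(x_0+q)$.

\emph{The points $x_1$ and $x_2$ have the same index.}
Their heights have the same distribution. If the heights were not equal almost
everywhere, the support would contain two triples in which they are in opposite
order. Exchanging $x_2$ between these triples increases the contribution of the
heights to $x_1\cdot x_2$ by at least the square of the smallest gap between
heights. All other terms are $O(\epsilon)$. This contradicts optimality once
$\epsilon$ is below a threshold that does not depend on $r$.

\emph{The matching with $x_0$.}
The integral of $x_1\cdot x_2$ is now fixed, and
$q=(\epsilon\varphi_j(s),y_j)$, where $j$ is the common index. Matching the
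particle $(\pm2,2\epsilon)$ with the index $j$ gives
$x_0\cdot q=2\epsilon(\pm\varphi_j(s)+y_j)$, and $x_0=0$ contributes nothing.
The score $\pm\varphi_j(s)+y_j$ equals $2$ for $j=*$, with either sign. Among
all other indices and signs, it has the strict maximum $1+s^2+y_s<2$, attained
for $j=s$ and the sign $\varsigma_s$. The two particles have total mass $2$, and
the index $*$ has mass $1$. The total score is therefore at most
$2+(1+s^2+y_s)$. Equality holds exactly when the particle of sign $\varsigma_s$
is matched entirely with the index $s$, and the other one entirely with $*$.
This matching is feasible, so the optimal plan uses it.

Up to displacements of size $O(\epsilon)$, the image thus consists of unit
masses at $(-\varsigma_s,1)$, at $(\varsigma_s,y_s/2)$, and at $(0,y_j/2)$ for
$j\in S\setminus\{s\}$. The remaining mass $r$ is exactly at the origin. For
$\epsilon$ small, the image is within distance
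$\frac12(\sum_{j\in S}y_j^2)^{1/2}+O(\epsilon\sqrt n)\le\eta/2$ of $A$ if
$s\notin J$, and of $B$ if $s\in J$.

\emph{Smoothing.}
Fix such an $\epsilon\le1/4$. Let $\zeta_i$ be the convolution of $\xi_i$ with a
mollifier on $\R^d$ of radius $\delta$. The second moments are at most $9$ for
$\delta$ small. Suppose that the conclusion of the lemma fails along a sequence
$\delta\to0$. The offending plans have bounded masses and uniformly bounded
supports. Along a subsequence, $j$ is constant and the plans converge to an
optimal plan for $\blambda(j)$ with marginals $\xi_i+r\delta_0$, for some
$r\in[0,2n]$. Its image is at distance at least $\eta$ from the required state,
which contradicts the previous paragraph.
\end{proof}

\section{Parametric regularity of the optimal maps}\label{app:MA}
We apply the implicit function theorem to the Monge--Amp\`ere equation. This
method is classical, and Gonz\'alez-Sanz and Sheng~\cite{GS} use it to obtain
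$C^1$ dependence on a parameter for uniformly convex domains. Here the maps are
close to the identity, so no convexity is needed.

\begin{proof}[Proof of Lemma~\ref{lem:MA}]
Let $\Omega_\theta=\Phi_\theta(\Omega)$. Let
$f_\theta=(\rho/|\det D\Phi_\theta|)\circ\Phi_\theta^{-1}$, which is defined and
positive near $\overline{\Omega_\theta}$ and is the density of $\mu_\theta$ on
$\Omega_\theta$. Let $g_\theta$ be the signed distance to $\partial\Omega$
composed with $\Phi_\theta^{-1}$. For $\chi\in C^{2,1/2}(\overline\Omega)$ and
$\kappa\in\R$, put $\psi=\chi\circ\Phi_\theta^{-1}$ and consider the system
\begin{equation}\label{eq:MA}
\begin{aligned}
 \log\det(I+D^2\psi)+\log f_{\theta'}(x+\nabla\psi)-\log f_\theta(x)-\kappa&=0
  &&\text{in }\Omega_\theta,\\
 g_{\theta'}(x+\nabla\psi)&=0&&\text{on }\partial\Omega_\theta,\\
 \textstyle\int_\Omega\chi&=0.
\end{aligned}
\end{equation}
Pull the left-hand sides back by $\Phi_\theta$. Near each point
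$(\theta,\theta,0,0)$, they define a map of $(\theta,\theta',\chi,\kappa)$ into
$C^{0,1/2}(\overline\Omega)\times C^{1,1/2}(\partial\Omega)\times\R$. This map
is obtained by composing $\nabla\chi$ and $D^2\chi$ with fixed smooth functions
of finitely many variables. It is therefore $C^\infty$, and it is analytic if
the data are, the H\"older spaces being Banach algebras.

The map vanishes at $(\theta,\theta,0,0)$. Its derivative there with respect to
$(\chi,\kappa)$ is the pull-back of
\[
 (\psi,\kappa)\longmapsto\Bigl(f_\theta^{-1}\dv(f_\theta\nabla\psi)-\kappa,\ \
 \nabla g_\theta\cdot\nabla\psi,\ \ \int_\Omega\chi\Bigr).
\]
This is an isomorphism by the Schauder theory of the Neumann problem on a
connected domain \cite[Sec.~6.7]{GT}. Indeed, the compatibility condition
determines $\kappa$, and the last component determines the additive constant.

By the implicit function theorem and the compactness of $[0,1]^m$, there is
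$h_0>0$ such that \eqref{eq:MA} has a solution $(\chi,\kappa)(\theta,\theta')$
for $|\theta'-\theta|\le h_0$, vanishing at $\theta'=\theta$. Its derivatives of
each order in $\theta'$ are bounded uniformly in $\theta$. In the analytic case,
it has a holomorphic extension in $\theta'$ to a complex ball around $\theta$,
with a radius and a bound independent of $\theta$.

Extend $\chi$ to $\R^d$ by a bounded linear extension operator with values
supported in a fixed compact set, and let $u_\theta(\theta')=\nabla\psi$. Then
$\|u_\theta(\theta')\|_{C^1(\R^d)}\le L|\theta'-\theta|$. For $h_0$ small,
$T=\id+u_\theta(\theta')$ is a diffeomorphism of $\R^d$. The diffeomorphism
$\widetilde T=\Phi_{\theta'}^{-1}\circ T\circ\Phi_\theta$ is close to the
identity on $\overline\Omega$, and it maps $\partial\Omega$ into itself by the
boundary condition. It maps each component of $\partial\Omega$ onto an open and
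closed subset of that component, so $\widetilde T(\partial\Omega)=\partial\Omega$.
It then permutes the components of $\R^d\setminus\partial\Omega$. One of them is
$\Omega$, and a fixed interior point of $\Omega$ stays in $\Omega$ for $h_0$
small. Hence $T(\Omega_\theta)=\Omega_{\theta'}$.

By the first equation of \eqref{eq:MA} and a change of variables,
$\mu_{\theta'}=e^\kappa T_\#\mu_\theta$. Comparing masses gives $\kappa=0$.
The family is therefore regular, and Taylor's theorem gives smoothness of every
order.

In the analytic case, decrease $h_0$ once more. By Cauchy's estimates, the
Taylor polynomial of $\theta'\mapsto u_\theta(\theta')$ at $\theta$ of degree
less than $p$ has error at most $C2^{-p}$ for $|\theta'-\theta|\le h_0$. Take
for the $e_j$ the monomials in $\theta'$ of degree less than $p$. They do not
depend on $\theta$, and there are at most $p^m$ of them. Thus
$\tau_{p^m}(h_0)\le C2^{-p}$, and the claim follows because $\tau_n$ is
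nonincreasing in $n$.
\end{proof}

\end{document}
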